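# ON SECOND-ORDER METHODS WITH COMPLEXITY $O(q^{1/5}\varepsilon^{-7/5})$ FOR PROBLEMS WITH $q$ LINEAR CONSTRAINTS AND LIPSCHITZ SECOND AND THIRD DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a method for minimizing a nonconvex function, bounded below, subject to $q$ linear inequalities whose matrix has rank $r\le q$. It evaluates only the function, its gradient, and its Hessian, always at feasible points, and needs no Lipschitz constants. If the Hessian is Lipschitz-continuous, it finds a point with KKT residual at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations. If the third derivative is also Lipschitz-continuous, the number of evaluations is $O((r+1)^{1/5}\varepsilon^{-7/5})$. For a $\nu$-Hölder third derivative, $7/5$ becomes $(4\nu+3)/(3\nu+2)$. The constants depend neither on $q$ nor on the number of variables. For deterministic second-order methods and the same residual, these exponents of $\varepsilon$ cannot be reduced in any dimension-free bound that is polynomial in $q$.

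**Key words.** Nonlinear programming, linear constraints, second-order methods, regularization, complexity, lower bounds.

**AMS subject classifications.** 90C30, 90C26, 65K05, 90C60, 68Q25.

## 1. Introduction

We study the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ x\in D=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1}$$
where $A$ has $q$ rows and rank $r$. An *evaluation* returns the exact value, gradient $g(x)$, and Hessian $H(x)$ of $f$ at one point. Stationarity is measured by the KKT residual
$$\chi(x)=\min\{\|g(x)+\xi\|\mid \xi\in\mathcal N(x)\},$$
where $\mathcal N(x)$ is the normal cone to $D$ at $x$. Since $x=P_D(x+\xi)$ for $\xi\in\mathcal N(x)$, the projected gradient satisfies $\|P_D(x-g(x))-x\|\le\chi(x)$.

Birgin and Martínez [3, Theorem 4.1] proved that an active-set method reduces the projected gradient below $\varepsilon$ in $O((q+2)\varepsilon^{-3/2})$ evaluations when $H$ is Lipschitz-continuous. Under that assumption, the method proposed here obtains $\chi(x)\le\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations. If, in addition, the third derivative is Hölder-continuous with exponent $\nu\in(0,1]$, the number of evaluations is
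$$O\Big(\min\Big\{\varepsilon^{-3/2},\ (r+1)^{\frac{\nu}{3\nu+2}}\,\varepsilon^{-\frac{4\nu+3}{3\nu+2}}\Big\}\Big).\tag{2}$$
The constant depends on the smoothness constants and the initial optimality gap, but not on $n$, $q$, or the conditioning of $A$. The second term is the smaller one whenever $r+1<\varepsilon^{-1/2}$. The method is not of active-set type, and it is aimed at problems with many more variables than constraints.

We also prove a lower bound. For every $\gamma>0$, deterministic methods need $\varepsilon^{-(4\nu+3)/(3\nu+2)+\gamma}$ evaluations to obtain $\chi(x)\le\varepsilon$ on some problems of this class with only $O(\log^3(1/\varepsilon))$ constraints.

The first term in (2) is known [3, Theorem 3.1], [6]; see [2] for later active-set methods. It is optimal if only a Lipschitz Hessian is assumed [5], so a smaller dimension-free exponent requires a further assumption. With Lipschitz third derivatives, $O(\varepsilon^{-4/3})$ is attained by methods that evaluate them [3, Theorem 3.1]. Nesterov [14] exploited such smoothness through second-order information in the convex case. For unconstrained nonconvex problems, Doikov and Grapiglia [8] obtained $O(n^{1/3}\varepsilon^{-4/3})$ second-order evaluations, and He and Zhang [11] obtained the dimension-free rate $\varepsilon^{-4/3}$ up to logarithms. Constraints can destroy gains of this kind: Hamaguchi, Marumo, and Takeda [10] showed that higher smoothness does not help deterministic gradient methods on general polytopes. We know of no earlier dimension-free bound below $\varepsilon^{-3/2}$ for second-order methods applied to (1). Our lower bound shows that the rate of [11] does not extend to (1) with a factor polynomial in $q$.

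We borrow several ideas. Reusing finite-difference derivatives follows [7, 8]. Turning the failure of an optimistic model into a large decrease follows [4]. The lower bound is a reduction from a fixed-dimensional theorem of Sun and Bao [15]. It uses a resisting oracle [13], a determinant argument akin to outlier removal [9], and the folding technique of Ben-Tal and Nemirovski [1].

Section 2 describes an inner algorithm. Section 3 contains the complete method and the proof of (2). The lower bound is proved in Section 4, and Section 5 lists what remains open.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the norm it induces on multilinear forms; $P_S$ is the projection onto $S$; $T(x)=\nabla^3f(x)$; $E[s]^3=E[s,s,s]$; $[t]_+=\max\{t,0\}$; $Z=\ker A$; $N=r+1$; and $\bar\varepsilon=\varepsilon/8$.

## 2. Inner algorithm

We may assume that $D$ has interior points. Otherwise we work in its affine hull, which leaves $\chi$ unchanged and does not increase $r$. Note that $x+z\in D$ and $\mathcal N(x+z)=\mathcal N(x)$ for all $x\in D$ and $z\in Z$.

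The inner algorithm estimates the third derivative along $r$ directions transversal to $Z$ and ignores the part that acts within $Z$. If the ignored part is small, long steps are accepted. If it is large, it provides a large decrease inside $Z$, where no constraint interferes.

Let $\bar x\in D$, $\ell>0$, and $h>0$ satisfy $\ell h^2\ge\bar\varepsilon$. Write $\bar H=H(\bar x)$ and
$$\lambda=\bar\varepsilon/h^2,\qquad \kappa=\ell Nh,\qquad \tau=24\kappa/\lambda\ge24Nh.$$
Steps and gradients are measured by
$$|s|=(s^TGs)^{1/2},\qquad |e|_*=(e^TG^{-1}e)^{1/2},\qquad G=I+\kappa^{-2}\bar HP_Z\bar H.$$
Take an orthonormal basis $\{z_i\}$ of $Z$ with $z_i^T\bar Hz_j=\mu_i\delta_{ij}$, and define
$$Qs=\sum_{|\mu_i|\le\kappa}(z_i^Ts)\,z_i+\sum_{|\mu_i|>\kappa}\frac{z_i^T\bar Hs}{\mu_i}\,z_i .$$
Since $Qz_i=z_i$, the map $Q$ is an oblique projection onto $Z$, and $\dim\ker Q=r$.

The set $(I-Q)(D-\bar x)$ is contained in $D-\bar x$ and has interior points relative to $\ker Q$. Hence $\ker Q$ has a basis of unit vectors $v_1,\dots,v_r$ that are feasible directions at $\bar x$. Let $\sigma$ be the smallest singular value of $(v_1,\dots,v_r)$. Choose $0<t\le\tau(\sigma/\sqrt r)^{1/\nu}$ with $\bar x+tv_i\in D$ for all $i$. Let $M$ be the linear map on $\ker Q$ with $M(v_i)=(H(\bar x+tv_i)-\bar H)/t$, and define
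$$B[u,v,w]=v^TM(u-Qu)w+(Qu)^TM(v-Qv)w+(Qu)^TM(w-Qw)Qv.$$
If $r=0$, set $B=0$. The model at $x\in D$ is
$$m(s)=g(x)^Ts+\tfrac12s^TH(x)s+\tfrac16B[s]^3.\tag{3}$$

We call $s$ a *trial step* if $x+s\in D$, $|s|\le h$, and at least one of the following holds:
$$m(s)\le-\bar\varepsilon h/4,\tag{4}$$
$$|\nabla m(s)+\xi|_*\le\bar\varepsilon\quad\text{for some }\xi\in\mathcal N(x+s).\tag{5}$$
To find one, consider the minimization of $m(s)+\bar\varepsilon|s|^2/(4h)$ subject to $x+s\in D$ and $|s|\le h$. Take any feasible $s$ with nonpositive objective value and KKT residual at most $\bar\varepsilon/2$ in $|\cdot|_*$. Then (4) holds if $|s|=h$, and (5) holds if $|s|<h$. The projected-gradient method in the metric $G$, started at $0$, finds such a point in finitely many iterations without evaluating $f$.

**Algorithm 2.1.** *The inputs are $\bar x$, already evaluated, and $\ell$ and $h$ as above.*

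**Step 1.** *Compute $Q$ and $B$. Set $x\leftarrow\bar x$.*

**Step 2.** *Compute a trial step $s$ for the model (3). If $f(x+s)>f(x)-\bar\varepsilon h/8$, go to Step 3. Otherwise accept $s$ and set $x\leftarrow x+s$. Return $x$ if $N$ steps have been accepted, and repeat Step 2 if not.*

**Step 3.** *If (4) holds, set $U=\{s/h\}$ and go to Step 4. Otherwise take $\xi$ from (5) and set $e=g(x+s)-\nabla m(s)$.*

**Step 3.1.** *If $|e|_*\le\bar\varepsilon$, evaluate and return $x+s-\kappa^{-2}P_Z\bar HG^{-1}(g(x+s)+\xi)$.*

**Step 3.2.** *Otherwise set $a=G^{-1}e/|e|_*$ and $U=\{a,\ (a+s/h)/2,\ (a-s/h)/2\}$.*

**Step 4.** *Return a point of least value among $\bar x\pm\tau Qu$ and $\bar x\pm\frac\tau2Qu$, $u\in U$.*

All evaluated points are feasible. There are at most $r+N+12=2N+11$ new evaluations, and every $x$ and $x+s$ lies within distance $Nh$ of $\bar x$.

**Assumption A1.** *The function $f$ is $C^2$ near $D$, and $\|H(x)-H(y)\|\le L\|x-y\|$ on $D$.*

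**Assumption A2.** *The function $f$ is $C^3$ near $D$, and $\|T(x)-T(y)\|\le K\|x-y\|^\nu$ on $D$, where $K>0$ and $\nu\in(0,1]$.*

**Lemma 2.1.** *For all $s$, we have $\|Qs\|\le|s|$ and $|(Qs)^T\bar HQs|\le\kappa|s|^2$.*

*Proof.* Both $\|Qs\|^2$ and $\kappa^{-1}|(Qs)^T\bar HQs|$ are at most
$$\sum_{|\mu_i|\le\kappa}(z_i^Ts)^2+\kappa^{-2}\sum_{|\mu_i|>\kappa}(z_i^T\bar Hs)^2\le\|s\|^2+\kappa^{-2}\|P_Z\bar Hs\|^2=|s|^2.\qquad∎$$

Under A2, write $\bar T=T(\bar x)$, $\omega=K\tau^\nu$, and $E[u,v,w]=\bar T[Qu,Qv,Qw]$.

**Lemma 2.2.** *Suppose that A2 holds. For all $x$ and $s$ in Step 2 and all $a\in\mathbb R^n$,*
$$\big|f(x+s)-f(x)-m(s)-\tfrac16E[s]^3\big|\le\tfrac76\omega h^3,\tag{6}$$
$$\big|(g(x+s)-\nabla m(s))^Ta-\tfrac12E[s,s,a]\big|\le\tfrac72\omega h^2|a|.\tag{7}$$

*Proof.* We have $\|M(v_i)-\bar T[v_i,\cdot,\cdot]\|\le Kt^\nu\le\omega\sigma/\sqrt r$. The coordinates of $v\in\ker Q$ in the basis $\{v_i\}$ have $1$-norm at most $\sqrt r\|v\|/\sigma$. Thus $\|M(v)-\bar T[v,\cdot,\cdot]\|\le\omega\|v\|$.

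If $M(v)$ is replaced by $\bar T[v,\cdot,\cdot]$, the definition of $B$ telescopes to $\bar T-E$. By Lemma 2.1, $\|u-Qu\|\le2|u|$, so
$$|(B+E-\bar T)[u,v,w]|\le6\omega|u||v||w|.$$
Moreover, $\|T-\bar T\|\le\omega$ on the segment from $x$ to $x+s$. Taylor's formulas for $f$ and $g$ now give (6) and (7). ∎

**Theorem 2.1.** *Let $y$ be the output of Algorithm 2.1, and consider the condition*
$$f(y)\le f(\bar x)-N\bar\varepsilon h/8.\tag{8}$$

*(a) If $y$ comes from Step 2, then (8) holds.*

*(b) If $y$ comes from Step 3.1, A1 holds, and $\ell\ge L$, then $\chi(y)\le\varepsilon$.*

*(c) If $y$ comes from Step 4, A2 holds, and $28K\tau^\nu\le\lambda$, then (8) holds.*

*Proof.* Part (a) follows by adding $N$ decreases.

For (b), let $w=g(x+s)+\xi$, $c=G^{-1}w$, and $z=\kappa^{-2}P_Z\bar Hc$, so that $y=x+s-z$. Then
$$w=c+\bar Hz,\qquad \|c\|^2+\kappa^2\|z\|^2=|w|_*^2\le4\bar\varepsilon^2.$$
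In particular, $\|z\|\le2\bar\varepsilon/\kappa\le2h$. The segment from $x+s$ to $y$ therefore lies within $3Nh$ of $\bar x$, and $\|H-\bar H\|\le3\kappa$ on it. Hence
$$\|g(y)+\xi\|=\Big\|c+\int_0^1\big(\bar H-H(x+s-\theta z)\big)z\,d\theta\Big\|\le\|c\|+3\kappa\|z\|\le8\bar\varepsilon.$$
Since $z\in Z$, we have $\xi\in\mathcal N(y)$, which proves (b).

For (c), note that $|u|\le1$ for all $u\in U$ and that $7\omega\le\lambda/4$. We claim that $|E[u]^3|\ge\lambda/2$ for some $u\in U$.

If (4) holds, the rejection of $s$ gives $f(x+s)-f(x)-m(s)>\lambda h^3/8$. By (6), $E[s/h]^3>3\lambda/4-7\omega\ge\lambda/2$.

Otherwise, $e^Ta=|e|_*>\lambda h^2$, and (7) gives $E[s/h,s/h,a]>7\lambda/4$. The claim then follows from
$$6E[s/h,s/h,a]=8E[(a+s/h)/2]^3+8E[(a-s/h)/2]^3-2E[a]^3.$$

Choose $d=\pm Qu$ with $\bar T[d]^3\le-\lambda/2$. By Lemma 2.1, $\|d\|\le1$ and $d^T\bar Hd\le\kappa$. Expanding about $\bar x$, the linear terms cancel and
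$$\tfrac13f(\bar x+\tau d)+\tfrac23f(\bar x-\tfrac\tau2d)-f(\bar x)\le\frac{\kappa\tau^2}4-\frac{\lambda\tau^3}{48}+\frac{5\omega\tau^3}{72}\le-\frac{\lambda\tau^3}{126}.$$
Both points are candidates in Step 4. Since $\tau\ge24Nh$ and $\lambda h^3=\bar\varepsilon h$, (8) follows. ∎

## 3. Linearly-constrained optimization with unknown constants

The complete method alternates Algorithm 2.1 with ordinary second-order steps, which preserve the rate $\varepsilon^{-3/2}$ when A2 fails. The parameters $\ell$ and $h$ are adjusted from observed failures. The exponent $\nu$ is used only to choose the difference step $t$.

**Algorithm 3.1.** *Given $x^0\in D$, $\varepsilon,\ell_0,h_0>0$, and $\nu\in(0,1]$, evaluate at $x^0$ and set $(x,\ell,h)\leftarrow(x^0,\ell_0,h_0)$. Write $h_\ell=(\bar\varepsilon/\ell)^{1/2}$. Stop as soon as an evaluated point satisfies $\chi\le\varepsilon$.*

**Step 1.** *Do the following $N$ times. Compute a trial step $s$ at $x$ with $B=0$, $G=I$, and radius $h_\ell$ in place of $h$. If $f(x+s)\le f(x)-\bar\varepsilon h_\ell/8$, set $x\leftarrow x+s$. Otherwise double $\ell$.*

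**Step 2.** *If $h<h_\ell$, go to Step 1. Otherwise run Algorithm 2.1 with $\bar x=x$, and call its output $y$.*

**Step 3.** *If (8) holds, set $x\leftarrow y$. Otherwise, double $\ell$ if $y$ came from Step 3.1 of Algorithm 2.1, and halve $h$ if it came from Step 4. Go to Step 1.*

**Theorem 3.1.** *Suppose that A1 holds. Let $\Delta=f(x^0)-f_{\rm target}>0$ and $\bar L=\max\{\ell_0,4L\}$. Algorithm 3.1 stops, or reaches $f(x)\le f_{\rm target}$, after at most*
$$15+14\log_2(\bar L/\ell_0)+112\,\Delta\,\bar L^{1/2}\,\bar\varepsilon^{-3/2}\tag{9}$$
*evaluations. If A2 also holds, this number is at most*
$$1+14N\Big(1+\log_2\frac{\bar L}{\ell_0}+\log_2\frac{h_0}{\underline h}\Big)+\frac{112\,\Delta}{\bar\varepsilon\,\underline h},\tag{10}$$
*where*
$$\underline h=\min\Big\{h_0,\ \frac12\Big(\frac{\bar\varepsilon^{1+\nu}}{28K(24\bar LN)^\nu}\Big)^{\frac1{3\nu+2}}\Big\}.$$
*In particular, under A1 and A2, the bound (2) holds for $\varepsilon\le1$, with a constant that depends only on $L,K,\Delta,\ell_0,h_0$.*

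*Proof.* Suppose that $\ell\ge2L$ at a trial of Step 1. If (4) holds, then
$$f(x+s)-f(x)\le-\bar\varepsilon h_\ell/4+Lh_\ell^3/6\le-\bar\varepsilon h_\ell/8,$$
and the step is accepted. If (5) holds, then $\chi(x+s)\le\bar\varepsilon+Lh_\ell^2/2\le\varepsilon$, and the algorithm stops. Together with Theorem 2.1(b), this shows that $\ell$ is doubled only when $\ell<2L$. Hence $\ell\le\bar L$ throughout.

The value $f(x)$ never increases. Each trial of Step 1, except possibly the last, either doubles $\ell$ or decreases $f$ by at least $\bar\varepsilon^{3/2}/(8\bar L^{1/2})$. So there are at most $1+\log_2(\bar L/\ell_0)+8\Delta\bar L^{1/2}\bar\varepsilon^{-3/2}$ such trials. Each call to Algorithm 2.1 costs at most $13N$ evaluations and is preceded by $N$ of them. This proves (9).

Assume now A2. Since $\tau=24\ell Nh^3/\bar\varepsilon$, Theorem 2.1(c) shows that $h$ is halved only if
$$28K(24\bar LN)^\nu h^{3\nu+2}>\bar\varepsilon^{1+\nu}.$$
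Hence $h\ge\underline h$ throughout.

Call one pass through Steps 1–3 a cycle. It costs at most $14N$ evaluations. Consider a completed cycle that changes neither $\ell$ nor $h$. If Algorithm 2.1 was called, then (8) holds. If it was not, then $N$ steps were accepted with $h_\ell>h\ge\underline h$. In both cases $f$ decreases by at least $N\bar\varepsilon\underline h/8$. Counting these cycles, those that change a parameter, and the last one gives (10).

Finally, if $N>\varepsilon^{-1/2}$, the minimum in (2) is $\varepsilon^{-3/2}$ and (9) applies. Otherwise the middle term of (10) is $O(\varepsilon^{-1/2}\log(2/\varepsilon))$, and (10) gives (2). ∎

For $\nu=1$ and small $\varepsilon$, the leading term of (10) is an absolute constant times $\Delta\,((r+1)\bar LK)^{1/5}\varepsilon^{-7/5}$.

## 4. Sharpness of the exponent

We reduce the following problem to (1).

**Theorem 4.1** (Sun and Bao [15, Theorem 2.5]). *Let $d\ge3$. There is $c_d>0$ such that the following holds whenever $L/\epsilon$ is large enough. Suppose that a deterministic algorithm, using evaluations in $[0,1]^d$, finds a point with KKT residual at most $\epsilon$ on $[0,1]^d$ for every function that is $C^2$ near this cube and has an $L$-Lipschitz Hessian on it. Then it needs at least $c_d(L/\epsilon)^{3(d-1)/(2(d+2))}$ evaluations in the worst case.*

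We split such a function into a smooth part and small bumps. The bump coefficients are stored in cubic forms, whose third derivatives are constant. A few linear constraints then select the coefficient that belongs to the current position.

Symbols introduced from here on are local to this section. Fix $\nu\in(0,1]$ and $d\ge3$; constants may depend on both. Let $\tau$ be a sufficiently small power of two, and set
$$\lambda=\tau^\nu,\qquad\delta=\lambda^3\tau^2=\tau^{3\nu+2}.$$
The symbol $\tilde O$ hides powers of $\log(1/\tau)$. Let $R$ and $\rho_0$ be the smallest powers of two with $R\ge\lambda^{-1/3}$ and $\rho_0\ge C_0\lambda\tau$, where the constant $C_0\ge1$ is fixed below. Let $F$ be $C^2$ near $\Omega=[0,R]^d$, with a $\lambda$-Lipschitz Hessian on $\Omega$.

### 4.1. Decomposition into layers

A *layer* consists of a power of two $\rho\in[\rho_0,\tau/2]$, an offset $i_0\in\{0,\dots,15\}^d$, and a *shape* $\beta:\mathbb R^d\to[-1,1]$. Shapes come from a finite list that depends only on $d$. Each is a linear combination of products of $d$ univariate $C^1$ piecewise polynomials, one per coordinate, supported in $[-2,2]$.

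The *cells* of the layer are the sets $\{w\mid\|w/\rho-i_0-16m\|_\infty<7\}$, $m\in\mathbb Z^d$. Label a cell by the $p=dJ$ binary digits of $m$ modulo $2^J$. Here $J=O(\log(1/\tau))$ is such that the cells meeting $\Omega$ have distinct labels.

The *signals* $S=(S_0,\dots,S_p)$ of the layer are defined as follows. First,
$$S_0(w)=\rho\sum_{m\in\mathbb Z^d}\beta(w/\rho-i_0-16m).$$
For $j\ge1$, the signal $S_j$ depends on one coordinate of $w$ and equals $\rho$ times the $j$th digit of the label on each cell. Across each gap, of width $2\rho$, it is the monotone $C^1$ transition made of two quadratic pieces of equal width.

Given coefficients $c=(c_k)_{k\in\{0,1\}^p}$, let $G_c=\lambda c_kS_0^3$ on the cells with label $k$, and $G_c=0$ off the cells.

**Lemma 4.1.** *There are $O(\log(1/\tau))$ layers, independent of $F$, with the following property. For each $F$ there are $F_\tau\in C^4(\mathbb R^d)$ and coefficients of size $O(1)$ such that, on $\Omega$,*
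$$\Big\|\nabla F-\nabla F_\tau-\sum_{\rm layers}\nabla G_c\Big\|=O(\delta),$$
$$|F-F_\tau|=O(1),\qquad\|\nabla^3F_\tau\|=O(\lambda),\qquad\|\nabla^4F_\tau\|=O(\lambda/\tau).$$
*Each coefficient, and each evaluation of $F_\tau$, requires $O(1)$ evaluations of $F$ in $\Omega$.*

*Proof.* Let $\theta\ge0$ be a $C^4$ piecewise polynomial supported in $[-1,1]$ whose integer translates sum to one, and let $\Theta(u)=\prod_j\theta(u_j)$. Let $\mathcal T_w$ be the quadratic Taylor polynomial of $F$ at $w$. Define
$$F_\rho(w)=\sum_{i\in\mathbb Z^d,\ \rho i\in\Omega}\Theta(w/\rho-i)\,\mathcal T_{\rho i}(w).$$
For $w\in\Omega$ and the indices $i$ that contribute at $w$, the $j$th derivative of $\mathcal T_{\rho i}-\mathcal T_w$ at $w$ is $O(\lambda\rho^{3-j})$. The weights sum to one on $\Omega$, so the same estimate holds for $F_\rho-\mathcal T_w$, $0\le j\le4$. This gives the bounds on $F_\tau$, and also $\|\nabla F-\nabla F_{\rho_0}\|=O(\delta)$.

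It remains to write each $F_\rho-F_{2\rho}$ as a sum of $O(1)$ functions $G_c$. On $\Omega$,
$$F_\rho-F_{2\rho}=\sum_{i,i'}\Theta(u)\,\Theta\big((u+o)/2\big)\,(\mathcal T_{\rho i}-\mathcal T_{2\rho i'}),\qquad u=w/\rho-i,\quad o=i-2i'.$$
Only $\|o\|_\infty\le2$ contributes. Each difference of Taylor polynomials is $\lambda\rho^3$ times a quadratic in $u$ with coefficients $O(1)$, determined by two evaluations. Expanding in monomials, we obtain translates of the finitely many functions $\varphi(u)=\Theta(u)\Theta((u+o)/2)u^\alpha$, $|\alpha|\le2$.

The function $\Theta_1(u)=\sum_{\|i\|_\infty\le1}\Theta(u-i)$ equals one on the support of $\varphi$, so
$$6\varphi=(\varphi+\Theta_1)^3+(\varphi-\Theta_1)^3-2\varphi^3.$$
Take the shapes $\varphi$ and $(\varphi\pm\Theta_1)/2$, and split the indices $i$ by their residues modulo $16$. Labels that do not occur get the coefficient zero. ∎

### 4.2. Storing the coefficients

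The next lemma shows that a Hessian of a cubic form need not reveal many of its diagonal values. We write $e_k$ for the coordinate vectors.

**Lemma 4.2.** *Let $c\in\mathbb R^M$ and $0<\eta<1$. There is a deterministic procedure that answers adaptively chosen vectors $v^1,v^2,\dots\in\mathbb R^M$ with matrices and reads at most $19t\ln(1/\eta)$ entries of $c$ to give its first $t$ answers. For each $t$, there is a cubic form $C$ such that these answers are $\nabla^2C(v^1),\dots,\nabla^2C(v^t)$ and*
$$\|\nabla^3C\|\le12\|c\|_\infty,\qquad|C(e_k)-c_k|\le12\eta\|c\|_\infty\quad\text{for all }k.\tag{11}$$

*Proof.* The vectors $\hat e_k=(\sqrt{1-\eta^2}\,e_k,\ \eta e_k)\in\mathbb R^{2M}$ are orthonormal. We maintain a subspace $W$, initially $\mathbb R^{2M}$, with $\|P_W\hat e_k\|^2\ge0.9$ for every unread index $k$.

When $v$ arrives, set $W'=W\cap(v,0)^\perp$. While some unread $k$ has $\|P_{W'}\hat e_k\|^2<0.9$, read $c_k$, set $u_k=P_W\hat e_k$, and replace $W'$ by $W'\cap\hat e_k^\perp$. The round ends with $W\leftarrow W'$. For the analysis only, append after round $t$ a final round with $W'=\{0\}$, in which $u_k=P_W\hat e_k$ for all remaining $k$.

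In each round, $u_k$ is the projection of $\hat e_k$ onto $W\cap W'^\perp$, and these subspaces are mutually orthogonal. By Bessel's inequality,
$$\sum_k(u_k^Tz)^2\le\|z\|^2\quad\text{for all }z.\tag{12}$$
Since $u_k^T\hat e_k\ge0.9$, (12) gives $\sum_{j\ne k}|u_j^T\hat e_k|^3\le0.19^{3/2}<0.1$. The linear system
$$\sum_ja_j(u_j^T\hat e_k)^3=c_k,\qquad k=1,\dots,M,$$
is therefore diagonally dominant with margin greater than $1/2$. It has a unique solution, and $\|a\|_\infty\le2\|c\|_\infty$. The system is also block triangular, because $u_j^T\hat e_k=0$ when $j$ belongs to a later round than $k$. So each $a_k$ can be computed at the end of its own round.

Define $C(z)=\sum_ja_j(u_j^T(z,0))^3$. Vectors $u_j$ from rounds after $v$ are orthogonal to $(v,0)$. Hence $\nabla^2C(v)$ is known when the round of $v$ ends, and it is the answer. The bounds (11) follow from (12), $\|u_j\|\le1$, and $\|\hat e_k-(e_k,0)\|\le2\eta$.

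It remains to count the entries read, say $m$. Orthonormalize the vectors $(v^i,0)$ in order, discarding dependent ones. List the results and the $m$ vectors $\hat e_k$ chronologically. Each $\hat e_k$ has squared distance less than $0.9$ from the span of its predecessors, so the Gram determinant of the list is at most $0.9^m$.

On the other hand, every $(v,0)$ has distance at least $\eta\|v\|$ from the span of the $\hat e_k$. Putting the $\hat e_k$ first shows that the determinant is at least $\eta^{2t}$. Thus $m\le19t\ln(1/\eta)$. ∎

Consider a layer, and let $C$ be a cubic form on $\mathbb R^{\{0,1\}^p}$ satisfying (11) with $\eta=\lambda^2$. Fix a smooth function $\zeta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$\phi(z)=\lambda\,\zeta(\|z\|^2/\tau^2)\,C(z),\qquad\psi(z)=\phi(z)+\frac{\|\nabla\phi(z)\|^2}{2\rho}.$$
By scaling, $\|\nabla^j\phi\|=O(\lambda\tau^{3-j})$ for $j\le5$. Since $\rho\ge\lambda\tau$,
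$$\|\nabla^j\psi\|=O(\lambda\tau^{3-j}),\qquad j\le4,\tag{13}$$
with constants independent of $p$ and $C_0$. Fix $C_0$ so that $\|\nabla^2\psi\|\le\rho/2$.

An evaluation of $\psi$ at $v$ requires only the two matrices $\nabla^2C(v)$ and $\nabla^2C(\nabla\phi(v))$. By homogeneity, the first determines $\phi$, $\nabla\phi$, and $\nabla^2\phi$ at $v$. The second then determines $\nabla^3\phi(v)[\nabla\phi(v),\cdot,\cdot]$.

Let $\Pi_j$ be the permutation matrix that flips the $j$th digit of each label. Let $s=(s_0,\dots,s_p)$ range over a box with $|s_0|=O(\rho)$ and $s_j\in[0,\rho]$ for $j\ge1$, which contains the range of $S$. For $z=(z_1,\dots,z_p)$, with each $z_j\in\mathbb R^{\{0,1\}^p}$, put $z_0=s_0e_{(0,\dots,0)}$ and
$$\Phi(s,z)=\frac p2\sum_{j=1}^p\Big[(\rho-s_j)\|z_j-z_{j-1}\|^2+s_j\|z_j-\Pi_jz_{j-1}\|^2\Big]+\psi(z_p).\tag{14}$$

**Lemma 4.3.** *(a) We have $\Phi(s,0)=\tilde O(\rho^3)$ and $\Phi\ge-\tilde O(\rho^3)$.*

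*(b) If $\|\nabla_z\Phi(s,z)\|=\tilde O(\delta)$, then $\|\nabla_s\Phi(s,z)\|=\tilde O(\rho^2)$.*

*(c) If, in addition, $w\in\Omega$ and $\|s-S(w)\|=\tilde O(\delta)$, then $S'(w)^T\nabla_s\Phi(s,z)=\nabla G_c(w)+\tilde O(\delta)$.*

*Proof.* The $j$th bracket in (14) is at least $\rho(\|z_j\|-\|z_{j-1}\|)^2$. Apply this with $z_0=0$ and use the Cauchy–Schwarz inequality. The Hessian in $z$ of the first term of (14), as a quadratic form, is then at least $\rho\max_j\|z_j\|^2$. Hence $\Phi(s,\cdot)$ is strongly convex with modulus $\rho/(2p)$.

We have $\Phi(s,0)=p\rho s_0^2/2$ and $\|\nabla_z\Phi(s,0)\|\le p\rho|s_0|$. This gives (a), and the minimizer satisfies $\|z^*(s)\|\le2p^2|s_0|$.

Where $\|z\|=\tilde O(\rho)$, the vector $\nabla_s\Phi$ is $\tilde O(\rho^2)$ and its derivatives are $\tilde O(\rho)$. So $z^*$ is $\tilde O(1)$-Lipschitz, and $V(s)=\min_z\Phi(s,z)$ has the $\tilde O(\rho)$-Lipschitz gradient $\nabla_s\Phi(s,z^*(s))$.

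Under the hypothesis of (b), $\|z-z^*(s)\|=\tilde O(\delta/\rho)$, which is $\tilde O(\rho)$ because $\delta\le\lambda\rho^2$. This proves (b), and shows that $\nabla_s\Phi(s,z)=\nabla V(s)+\tilde O(\delta)$. For (c), it now suffices to prove
$$\nabla(V\circ S)=\nabla G_c+O(\delta)\quad\text{on }\Omega.\tag{15}$$

Near a point outside the cells, $S_0\equiv0$, so $V\circ S$ and $G_c$ both vanish. On the cell with label $k$, the signals $S_1,\dots,S_p$ are constant. The $j$th bracket becomes $\rho\|z_j-\Pi_j^{k_j}z_{j-1}\|^2$. Eliminating $z_1,\dots,z_{p-1}$ gives
$$V(s)=\min_v\ \tfrac\rho2\|v-s_0e_k\|^2+\psi(v),\qquad|s_0|\le\rho.$$
Let $v$ be the minimizer and $\pi=\nabla\psi(v)$. Then $s_0e_k=v+\pi/\rho$ and $\partial V/\partial s_0=e_k^T\pi$. From $\|\pi\|\le\rho\|v\|/2$ we get $\|v\|\le2\rho\le\tau$.

On the ball of radius $2\rho$, we have $\phi=\lambda C$ and $\|\nabla^j\phi\|=O(\lambda\rho^{3-j})$ for $j\le3$. Therefore
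$$\pi=\nabla\phi(v)+\nabla^2\phi(v)\nabla\phi(v)/\rho=\nabla\phi(v)+O(\lambda^2\rho^2),$$
and Taylor's formula yields
$$\nabla\phi(s_0e_k)=\nabla\phi(v)+\nabla^2\phi(v)\pi/\rho+O(\lambda^3\rho^2)=\pi+O(\lambda^3\rho^2).$$
By (11),
$$\partial V/\partial s_0=3\lambda C(e_k)s_0^2+O(\delta)=3\lambda c_ks_0^2+O(\delta).$$
Since $\|\nabla S_0\|=O(1)$, (15) follows. ∎

### 4.3. Generating the signals with few constraints

**Lemma 4.4.** *There are a box $Y$, a continuous piecewise affine map $\Gamma:\Omega\to Y$, and a function $\Xi\ge0$ on $X=\Omega\times Y$, all independent of $F$, with the following properties. The coordinates of $y\in Y$ include the variables $s$ of every layer, with the ranges allowed in (14).*

*(a) We have $\Xi=\Psi-\Psi_0$, where $\Psi_0$ is quadratic and the epigraph of $\Psi$ over $X$ is the projection of a polyhedron given by $O(\log^3(1/\tau))$ inequalities.*

*(b) If $y\ne\Gamma(w)$, then $\Xi$ has one-sided derivative at most $-1$ at $(w,y)$ along some feasible unit direction that changes only $y$.*

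*(c) The map $\Gamma$ is $\tilde O(1)$-Lipschitz. Its $s$-components differ from the signals by $O(\delta)$, both in value and in one-sided derivatives along unit vectors. The function $\Xi(w,\Gamma(w))$ has size and Lipschitz constant $\tilde O(\delta)$.*

*Proof.* Call a periodic $C^1$ function $\gamma:\mathbb R\to\mathbb R$ a *wave* if:

- it has an integer period and is symmetric about an integer, both at most polynomial in $1/\tau$;
- it is piecewise quadratic, with $O(1)$ integer knots per period;
- $\gamma$, $\gamma'$, and $\gamma''$ are $O(1)$.

A *gate* computes $y_j=\rho\gamma_j(l_j/\rho)$. Here $\gamma_j$ is a wave, and $l_j$ is an affine function of $w$ and of earlier outputs of the same layer, with coefficients $O(1)$.

Each signal $S_j$ with $j\ge1$ is a single gate. We claim that $S_0$ needs $O(1)$ gates. On a fixed bounded interval, $u$ and $[u]_+^2$ agree with waves. Thus gates compute squares and, by polarization, products of bounded quantities. They also compute any fixed compactly supported $C^1$ piecewise polynomial of a bounded argument, since it is a combination of functions $[u-t]_+^2u^k$.

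Take two waves of period $16$. The first, $\gamma_{\rm a}$, equals $u$ on $[-3,3]$, is symmetric about $4$, and satisfies $|\gamma_{\rm a}(u)|\ge2$ for $2\le|u|\le4$. The second, $\gamma_{\rm b}$, equals $1$ for $|u|\le2$ and $0$ for $4\le|u|\le8$. The periodization of a univariate $\beta$ supported in $[-2,2]$ is $\gamma_{\rm b}\cdot(\beta\circ\gamma_{\rm a})$. This proves the claim.

Altogether there are $O(\log^2(1/\tau))$ gates. The depth is $O(1)$, and each output feeds $O(1)$ gates. Let $Y$ be the product of the ranges of the functions $\rho\gamma_j$.

Let $\eta\in(\delta/2,\delta]$ now be a power of two, and let a hat denote piecewise linear interpolation on $\eta\mathbb Z$. Let $\Gamma(w)$ list all gate outputs when every $\gamma_j$ is replaced by $\hat\gamma_j$. Interpolation changes the values and slopes of a wave by $O(\eta)$. Induction on the depth gives the statements on $\Gamma$ in (c).

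The function $\iota(u)=\widehat{u^2}-u^2$ takes values in $[0,\eta^2]$ and is $\eta$-Lipschitz. Fix a constant $a\ge\sup|\gamma_j''|$ for all $j$, and set
$$\Xi=\sum_j\Lambda_j\Xi_j,\qquad\Xi_j=|y_j-\rho\hat\gamma_j(l_j/\rho)|+a\rho\,\iota(l_j/\rho).$$
Let $C_1=O(1)$ be a common Lipschitz constant of the $\Xi_j$. Proceeding from the last gates to the first, set $\Lambda_j=1+C_1\sum_i\Lambda_i$, where $i$ runs over the gates fed by $y_j$. Then $\Lambda_j=O(1)$, which completes (c).

If $y\ne\Gamma(w)$, then $y_j\ne\rho\hat\gamma_j(l_j/\rho)$ for some $j$. Moving $y_j$ toward that value is feasible and proves (b).

For (a), let $\Psi_j^\pm$ be the interpolants of the convex functions $au^2\pm\gamma_j(u)$. Then
$$\Xi_j=\max\{\rho\Psi_j^+(l_j/\rho)-y_j,\ \rho\Psi_j^-(l_j/\rho)+y_j\}-al_j^2/\rho.$$
It suffices to represent the epigraph of each $\Psi_j^\pm$, over an interval of length polynomial in $1/\tau$, with $O(\log(1/\tau))$ inequalities.

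Suppose that $\varphi$ is convex and that $\varphi(u)-\alpha u^2$ is even and has period $c>0$. Then $\varphi$ is nondecreasing on $[0,\infty)$, so
$$\varphi(u)=\min\{\varphi(t-c)+2\alpha ct-\alpha c^2\ \mid\ |u|\le t\le2c\}\qquad(|u|\le2c).\tag{16}$$
A representation on $[-c,c]$ thus extends to $[-2c,2c]$ with $O(1)$ more inequalities. Starting from $c=\eta$, this represents $\widehat{u^2}$.

Next, translate the center of symmetry of $\gamma_j$ to the origin, discard the resulting affine term, and let $c$ be its period. The interval $[-c,c]$ splits into $O(1)$ pieces $[t_{i-1},t_i]$. On each piece, $\varphi=\Psi_j^\pm$ is an affine function plus a nonnegative multiple of $\widehat{u^2}$. By convexity, $\varphi(u)-\varphi(t_0)$ is the minimum of $\sum_i(\varphi(u_i)-\varphi(t_{i-1}))$ over $u_i\in[t_{i-1},t_i]$ with $\sum_i(u_i-t_{i-1})=u-t_0$. This represents $\varphi$ on $[-c,c]$. A further $O(\log(1/\tau))$ applications of (16) finish the proof. ∎

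### 4.4. The lower bound

**Theorem 4.2.** *Let $\nu\in(0,1]$ and $\gamma>0$. For every sufficiently small $\varepsilon$ there is a polyhedron $D$, of dimension depending on $\varepsilon$ and given by $O(\log^3(1/\varepsilon))$ inequalities, with the following property. Suppose that a deterministic algorithm, given $D$ and $x^0\in D$, returns $x\in D$ with $\chi(x)\le\varepsilon$ whenever A1 and A2 hold with $L=K=1$ and $f(x^0)-\inf_Df\le1$. Then its worst-case number of evaluations is at least*
$$\varepsilon^{-\frac{4\nu+3}{3\nu+2}+\gamma}.$$
*The implied constant depends only on $\nu$ and $\gamma$.*

*Proof.* Let $\tau$ be the smallest power of two with $\delta\ge\varepsilon$, so that $\delta=O(\varepsilon)$.

*The problem.* Write $u=(w,y)$. By Lemma 4.4(a), there is a polyhedron $\mathcal P$ with $O(\log^3(1/\tau))$ inequalities that projects onto $X$ and satisfies $\Psi(u)=\min\{v_1\mid(u,v)\in\mathcal P\}$.

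By Hoffman's theorem [12], the distance from a point to the nonempty solution set of a system of linear inequalities is at most the violation times a constant that depends only on the matrix. Since $\Psi$ is Lipschitz on $X$, there is therefore $\sigma>0$ with the following property. For all $(u,v)\in\mathcal P$ and $u'\in X$, some $v'$ satisfies
$$(u',v')\in\mathcal P,\qquad v_1'=\Psi(u'),\qquad\sigma\|v'-v\|\le\|u'-u\|+v_1-\Psi(u).\tag{17}$$
Let $z$ collect the free variables of all layers. Define
$$D=\{(u,\sigma v,z)\mid(u,v)\in\mathcal P\},\qquad f=f_0+v_1,\qquad f_0(u,z)=F_\tau(w)+\sum_{\rm layers}\Phi-\Psi_0(u).$$
The set $D$ does not depend on $F$.

The first term of (14) is a cubic polynomial with third derivative $\tilde O(1)$. By Lemma 4.1 and (13), the third derivatives of $F_\tau$ and $\psi$ are $O(\lambda)$ and $O(\lambda/\tau)$-Lipschitz on $D$. They are thus $\nu$-Hölder with constant $O(\lambda/\tau^\nu)=O(1)$. So A1 and A2 hold with constants $\tilde O(1)$.

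Let $w^0$ minimize $\mathcal T_0$ on $\Omega$. Define $x^0$ by $y^0=\Gamma(w^0)$, $z^0=0$, and $(u^0,v^0)\in\mathcal P$ with $v_1^0=\Psi(u^0)$. On $\Omega$ we have $|F-\mathcal T_0|=O(\lambda R^3)=O(1)$. Lemmas 4.1, 4.3(a), and 4.4 then give $f(x^0)-\inf_Df=O(1)$.

After division by a factor $\tilde O(1)$ that does not depend on $F$ or on the cubic forms, $f$ belongs to the class in the statement. The algorithm therefore yields a point with $\chi\le\epsilon$ for $f$, where $\epsilon=\tilde O(\delta)\le1$.

*Its stationary points.* Let $(u,\sigma v,z)$ be such a point. Take $u'\in X$, any $z'$, and $v'$ from (17), and write $\mathbf d=(u'-u,z'-z)$. The bound on $\chi$ gives
$$\nabla f_0(u,z)^T\mathbf d+v_1'-v_1\ge-\epsilon(\|\mathbf d\|+\sigma\|v'-v\|).$$
By (17) and $v_1\ge\Psi(u)$,
$$\nabla f_0(u,z)^T\mathbf d+\Psi(u')-\Psi(u)\ge-2\epsilon\|\mathbf d\|.$$
So the function $\mathcal F=F_\tau+\sum\Phi+\Xi$ has one-sided derivative at least $-2\epsilon$ at $(u,z)$ along every feasible unit direction.

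Directions in $z$ show that $\|\nabla_z\Phi\|\le2\epsilon$ in each layer. If $y\ne\Gamma(w)$, Lemmas 4.3(b) and 4.4(b) would give a direction with derivative at most $-1+\tilde O(\tau^2)$, which is impossible for small $\tau$. Hence $y=\Gamma(w)$.

Let $a$ be a feasible unit direction for $\Omega$ at $w$. For small $t\ge0$, the path $(w+ta,\Gamma(w+ta),z)$ is a feasible segment traversed with speed $\tilde O(1)$. By Lemmas 4.4(c), 4.3(b,c), and 4.1, the derivative of $\mathcal F$ along it is
$$\nabla F_\tau(w)^Ta+\sum_{\rm layers}\nabla G_c(w)^Ta+\tilde O(\delta)=\nabla F(w)^Ta+\tilde O(\delta).$$
Thus $\nabla F(w)^Ta\ge-\tilde O(\delta)$ for all such $a$. Equivalently, the KKT residual of $F$ on $\Omega$ at $w$ is $\tilde O(\delta)$.

*The simulation.* Suppose that the algorithm always succeeds within $k\ge1$ evaluations. Given an oracle for $F$, compute $x^0$ with one evaluation. Run the algorithm for at most $k$ evaluations, supplying the Hessians of the cubic forms by Lemma 4.2. Each evaluation of $f$ takes one evaluation of $F_\tau$ and two such Hessians per layer. In total, $\tilde O(k)$ evaluations of $F$ are made.

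At every stage, Lemma 4.2 provides cubic forms that satisfy (11) and agree with all answers given. The run is therefore a run on one of the functions $f$ above. It ends with a point $w$ whose residual for $F$ is $\tilde O(\delta)$.

Rescaling $\Omega$ to the unit cube, Theorem 4.1 implies
$$(\lambda R^2/\delta)^{\frac32\cdot\frac{d-1}{d+2}}=\tilde O(k).$$
Finally, $(\lambda R^2/\delta)^{3/2}\ge\lambda^{1/2}\delta^{-3/2}=\delta^{-(4\nu+3)/(3\nu+2)}$. Taking $d$ large enough in terms of $\gamma$ proves the theorem. ∎

**Corollary 4.1.** *Consider deterministic methods that obtain $\chi(x)\le\varepsilon$ for problem (1) under A1 and A2, with $L=K=1$ and initial gap at most one. The smallest $\beta$ for which such a method has an evaluation bound $C(q+1)^\alpha\varepsilon^{-\beta}$, with $C$ and $\alpha$ independent of $n$, $D$, and $\varepsilon\in(0,1]$, is $(4\nu+3)/(3\nu+2)$. For $\nu=1$, it is $7/5$.*

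*Proof.* Theorem 3.1, with $\Delta=2$, attains this value. Theorem 4.2 excludes smaller ones, because there $(q+1)^\alpha$ is at most polylogarithmic in $1/\varepsilon$. ∎

## 5. Conclusions

Algorithm 3.1 uses the same information about $f$ as the active-set method of [3]. With a Lipschitz Hessian, it needs $O(\varepsilon^{-3/2})$ evaluations regardless of the number of constraints. If the third derivative is also Lipschitz, it needs $O((r+1)^{1/5}\varepsilon^{-7/5})$. For deterministic methods and the residual $\chi$, the exponent $7/5$ is optimal among dimension-free bounds that are polynomial in $q$.

The upper bounds also hold for the projected gradient, but the lower bound is proved only for $\chi$. It does not cover randomized methods or a number of constraints that stays bounded as $\varepsilon\to0$, and it does not show that the power $1/5$ of $r+1$ is optimal. Our analysis counts exact evaluations only. The cost of the subproblems and the effect of rounding errors on the Hessian differences remain to be studied.
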